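\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pf}{\noindent{\bf Proof:}~}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{Learning from random actions on arbitrary strongly connected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents who average the random binary actions of their neighbors form a herd that is no more reliable than one agent alone. We show that the same actions can support learning, whatever the topology. Each agent receives one conditionally independent signal about a binary state, with informativeness bounded below. She updates by Bayes' rule and takes action $1$ with probability equal to her belief. On every strongly connected directed network of $N$ agents, each agent then errs in round $t$ with probability $O(1/t+e^{-cN})$, up to a power of $\log t$, with constants that depend only on the signals. The beliefs obey such a bound in every Nash equilibrium of discounting agents whose randomness comes from private costs, if the cost densities are bounded, and bounded away from zero on $[0,1]$. When the costs can leave $[0,1]$, as with logit noise, $1/t$ becomes $1/\sqrt t$. Networks of size of order $\log t$ show that both exponents are optimal in the worst case. A slower uniform rate holds for any belief update that is as accurate in mean square as averaging with any one neighbor and as a step towards the agent's own signal.
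\end{abstract}

A society whose members see only each other's choices can settle on a wrong one. It is natural to blame the choices themselves, since a coin flip says very little about the belief that biased it. In this paper we prove that, for agents who use their observations well, the coin flips are what prevents a lasting wrong herd in a large society. They remove the known topological obstacles to learning, and the time needed to reach a given accuracy can be bounded without reference to degrees, diameter or spectral gap.

Bikhchandani, Hirshleifer and Welch \cite{bhw} showed that Bayesian agents who act once, in sequence, may all adopt the wrong action. Leshem and Scaglione \cite{ls} found a counterpart for repeated interactions on a network. In their model agent $n$ takes a Bernoulli action $a_n(t)$ whose mean is her belief $x_n(t)$, and updates by
\begin{equation}\label{eq:ls}
x_n(t+1)=(1-\alpha)x_n(t)+\alpha\sum_k w_{nk}a_k(t),
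\end{equation}
where $0<\alpha<1$ and $(w_{nk})$ is an irreducible stochastic matrix with stationary vector $\pi$. All beliefs converge to $0$ or all converge to $1$, the latter with probability $\sum_n\pi_nx_n(0)$; see also \cite{adl}. If the initial beliefs come from identically distributed signals, the herd is therefore wrong exactly as often as the first action of a single agent. Leshem and Scaglione attribute this to the discreteness and randomness of what is observed. They also regard a Bayesian analysis on general graphs as intractable and question its behavioral relevance.

For rational agents with noiseless binary actions, the outcome depends on the topology. Agreement was studied by Gale and Kariv \cite{gk} and by Rosenberg, Solan and Vieille \cite{rsv}. Assuming non-atomic private beliefs, Mossel, Sly and Tamuz proved that myopic agents learn on large connected undirected networks \cite{mst14}. They proved the same for strategic agents when out-degrees are bounded and every link is returned by a path of bounded length \cite{mst15}. Neither condition can be dropped; one counterexample adapts the ``royal family'' of Bala and Goyal \cite{bg}, a small group that everybody observes. These proofs use compactness and give no rates, and finding rates for action models is posed as an open question in \cite{mst11}.

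The work closest to ours is that of Deshpande, Mossel and Sohn \cite{dms}. For general state spaces, they proved that Bayesian agents who exchange posterior samples on a fixed finite connected graph converge to the posterior given all the signals. Their theorem concerns the limit. It does not bound the time needed, and it does not treat strategic agents. In the sequential model, Goeree, Palfrey and Rogers \cite{gpr} showed that random private values can restore learning. A different literature lets the agents receive a fresh signal in every round, so that new information keeps entering the network; see \cite{hst} for rational agents and \cite{jaj} for a non-Bayesian rule based on samples.

Our main result, Theorem \ref{th:main}, keeps the actions of \cite{ls} and replaces \eqref{eq:ls} with Bayes' rule. Suppose the signals are conditionally independent and their informativeness is bounded below. Then on every strongly connected network the error of every agent is $O(\log^8t/t)$, until it reaches a level exponentially small in the number of agents. Theorem \ref{th:eq} gives uniform rates in all Nash equilibria when actions are randomized by private costs whose densities are bounded, and bounded away from zero on $[0,1]$. Thus any fixed amount of logit noise removes the need for the topological conditions of \cite{mst15}. Theorem \ref{th:naive} gives a uniform rate for agents who need no record of past actions, and Theorem \ref{th:lower} shows that the exponents in the first two theorems are optimal in the worst case. We obtain no rate for the noiseless model.

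Several ingredients have precedents. Deducing approximate agreement from a small improvement in loss goes back to Aaronson \cite{aar}. Mossel, Sly and Tamuz \cite{mst11} deduced accuracy from exact agreement, using the fact that each belief accounts for its owner's signal. Kearns, Roth and Ryu \cite{krr} combined arguments of these two kinds along paths of agents who pass on real-valued predictions; see also \cite{bat}. Our bound on experimentation quantifies an argument of the type used in \cite{rsv}. The additional difficulty here is that beliefs are never seen, and that an action carries less and less information as the belief nears $0$ or $1$. We handle this with an entropy bound for the record of one agent's actions and a contraction for the largest entropy in the network.

\section{Bayesian learning from random actions}\label{sec:bayes}

There are finitely or countably many agents. Each observes a finite set of neighbors, and observation need not be mutual. The state $\theta\in\{0,1\}$ has an arbitrary common prior, and $\Pp_0,\Pp_1$ denote probabilities given the state. Agent $n$ receives a single signal $s_n$. The signals are independent given $\theta$, and for some $\delta\in(0,1]$ there are sets $S_n$ with
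\begin{equation}\label{eq:delta}
\Pp_1(s_n\in S_n)-\Pp_0(s_n\in S_n)\ge\delta\qquad\text{for all }n.
\end{equation}
These assumptions hold throughout the paper. The signals need not be identically distributed, and their likelihood ratios may be bounded.

Rounds are numbered $t=0,1,\ldots$. The information $\cF_n(t)$ of agent $n$ consists of $s_n$ and of the actions that she and her neighbors took before round $t$. The network and the signal laws are common knowledge. Her belief and her action are
\begin{equation}\label{eq:model}
x_n(t)=\Pp(\theta=1\mid\cF_n(t)),\qquad a_n(t)=\ind\{c_n(t)<x_n(t)\},
\end{equation}
where the $c_n(t)$ are uniform on $[0,1]$ and independent of each other, of the state and of the signals. We measure her error by
\[
\eps_n(t)=\E|\theta-x_n(t)|,
\]
which under \eqref{eq:model} equals $\Pp(a_n(t)\ne\theta)$.

We say that a set $\cA$ of agents has {\it reach} $N\le\infty$ if, starting from any member and repeatedly passing to an observed neighbor in $\cA$, one can reach at least $N$ members, the starting one included. A strongly connected network of $N$ agents has reach $N$.

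Logarithms are natural, and $h(x)=-x\log x-(1-x)\log(1-x)$. Let
\[
y_n(t)=\Pp(\theta=1\mid a_n(0),\ldots,a_n(t-1))
\]
be the belief of an outsider who watches only agent $n$, and put
\[
H_n(t)=\E\,h(x_n(t)),\qquad G_n(t)=\E\,h(y_n(t)).
\]
These are conditional entropies of $\theta$, so they do not increase with $t$. If $n$ observes $k$, then $H_n(t)\le G_k(t)$. We compare random variables $x,y\in[0,1]$ through the Hellinger-type metric $d$ given by
\[
d(x,y)^2=\E\left[(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2\right].
\]

\begin{Lemma}\label{lem:basic}
Let $x=\Pp(\theta=1\mid\cF)$ for a $\sigma$-algebra $\cF$, and let $\eps=\E|\theta-x|$.
\begin{itemize}
\item[(a)] $\E\min\{x,1-x\}\le\eps\le\E h(x)\le L\eps+2e^{-L}$ for every $L\ge1$.
\item[(b)] If $y$ is the posterior given a sub-$\sigma$-algebra of $\cF$, then $d(x,y)^2\le\E h(y)-\E h(x)$.
\item[(c)] For every random variable $y\in[0,1]$, $\E|x-y|\le2\sqrt\eps\,d(x,y)+d(x,y)^2$.
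\end{itemize}
\end{Lemma}
These elementary facts are proved in the Appendix. The next lemma says that the outsider knows almost as much as the agent knew $m$ rounds earlier, however her belief has moved in the meantime.

\begin{Lemma}\label{lem:record}
Under \eqref{eq:model}, for all $n$, $t\ge0$ and $m\ge1$,
\[
G_n(t+m)\le H_n(t)+\frac{\log(m+1)}m .
\]
\end{Lemma}
\pf Given $a_n(0),\ldots,a_n(u-1)$, the probability that $a_n(u)=1$ is the conditional mean of $x_n(u)$, which is $y_n(u)$. Hence $G_n(u)$ is also the conditional entropy of $a_n(u)$ given her earlier actions. By the chain rule, $\sum_{u=t}^{t+m-1}G_n(u)$ is at most the entropy of the block $(a_n(t),\ldots,a_n(t+m-1))$. Describe the block by its number $S$ of ones and by their positions. Since $G_n$ is non-increasing,
\[
mG_n(t+m)\le\log(m+1)+\E\log\binom mS\le\log(m+1)+m\,\E h(S/m).
\]
Beliefs are martingales, so $\E[S/m\mid\cF_n(t)]=x_n(t)$. Concavity of $h$ now gives $\E h(S/m)\le H_n(t)$. \qed

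The following three lemmas do not depend on how actions are chosen. They require only that $\cF_n(t)$ increases with $t$ and contains the signal and the actions listed above. The first says that an agent is either better informed than her neighbor was, or close to agreeing with her.

\begin{Lemma}\label{lem:edge}
Suppose that $n$ observes $k$, that $\zeta\ge0$, and that $G_k(u+m)\le H_k(u)+\zeta$ for $u=t$ and $u=t+m$. Then
\[
d\big(x_n(t+2m),x_k(t)\big)^2\le9\big(H_k(t)-H_n(t+2m)+2\zeta\big).
\]
\end{Lemma}
\pf Write $D=H_k(t)-H_n(t+2m)$. We have
\[
G_k(t+m)\le H_k(t)+\zeta,\qquad H_n(t+2m)\le G_k(t+2m)\le H_k(t+m)+\zeta.
\]
Consecutive terms of the sequence $x_n(t+2m)$, $y_k(t+m)$, $x_k(t+m)$, $x_k(t)$ are posteriors given nested $\sigma$-algebras. By Lemma \ref{lem:basic}(b), the three squared distances are at most
\begin{align*}
G_k(t+m)-H_n(t+2m)&\le D+\zeta,\\
G_k(t+m)-H_k(t+m)&\le D+2\zeta,\\
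H_k(t)-H_k(t+m)&\le D+\zeta.
\end{align*}
The triangle inequality finishes the proof. \qed

Next we show that many agents who each take their own signal into account can agree only if they are accurate. Define the centered signal
\[
g_n=\ind\{s_n\in S_n\}-\tfrac12\big(\Pp_1(s_n\in S_n)+\Pp_0(s_n\in S_n)\big).
\]

\begin{Lemma}\label{lem:jury}
Let $\cK$ be a set of $K$ agents, and let $x$ and $x_k$, $k\in\cK$, be any random variables in $[0,1]$. Then
\begin{equation}\label{eq:jury}
\frac\delta4\,\E|\theta-x|\le\frac1K\sum_{k\in\cK}\Big(\E[(\theta-x_k)g_k]+\E|x_k-x|\Big)+\frac54e^{-K\delta^2/8}.
\end{equation}
Suppose also that $x$ is a posterior, that each $x_k$ is a posterior given information that includes $s_k$, and that $d(x,x_k)^2\le\Delta$ for all $k\in\cK$. Then
\begin{equation}\label{eq:jury2}
\E|\theta-x|\le\frac{72\Delta}{\delta^2}+\frac{10}\delta e^{-K\delta^2/8}.
\end{equation}
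\end{Lemma}
\pf Let $\bar g$ be the average of the $g_k$ over $\cK$. Given $\theta$, the variables $(2\theta-1)g_k$ are independent, lie in intervals of length $1$, and have means at least $\delta/2$ by \eqref{eq:delta}. By Hoeffding's inequality, the event $E=\{(2\theta-1)\bar g<\delta/4\}$ has probability at most $e^{-K\delta^2/8}$. Since $|g_k|\le1$,
\[
(\theta-x)\bar g=|\theta-x|(2\theta-1)\bar g\ge\frac\delta4|\theta-x|-\frac54\ind_E .
\]
Also $(\theta-x)g_k\le(\theta-x_k)g_k+|x_k-x|$. Taking expectations proves \eqref{eq:jury}.

Under the additional assumptions $\E[(\theta-x_k)g_k]=0$. With $\eps=\E|\theta-x|$, Lemma \ref{lem:basic}(c) gives $\E|x_k-x|\le2\sqrt{\eps\Delta}+\Delta\le\delta\eps/8+9\Delta/\delta$. Substituting in \eqref{eq:jury} proves \eqref{eq:jury2}. \qed

Together, the last two lemmas force the largest entropy in the network to contract.

\begin{Lemma}\label{lem:contract}
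Let $\cA$ have reach $N$, let $1\le L\le\delta^2N/8$ be finite, and put $Q=6\cdot10^4L^3/\delta^6$. Suppose that for some integer $m\ge1$ and some $\eta\ge0$,
\begin{equation}\label{eq:transp}
G_k(t+m)\le\Big(1+\frac1{4Q}\Big)H_k(t)+\eta\qquad\text{for all }k\in\cA,\ t\ge0.
\end{equation}
Then $\eps_n(t)\le H_n(t)\le4Q\eta+25Le^{-L}/\delta$ for all $n\in\cA$ and $t\ge6QLm$.
\end{Lemma}
\pf Put $K=\lceil8L/\delta^2\rceil$ and $A=648KL/\delta^2$. Then $K\le N$, $K\le9L/\delta^2$ and $AK\le Q$. The function $M(t)=\sup_{n\in\cA}H_n(t)$ is non-increasing and at most $1$. Fix $t$, and let
\[
T=t+2Km,\qquad\zeta=\frac{M(t)}{4Q}+\eta .
\]
By \eqref{eq:transp}, $G_k(u+m)\le H_k(u)+\zeta$ for all $k\in\cA$ and $u\ge t$.

Fix $n\in\cA$. A breadth-first search from $n$ finds $K$ distinct agents $k$, each at the end of an observation path $n=k_0,k_1,\ldots,k_j=k$ in $\cA$ with $j<K$. Apply Lemma \ref{lem:edge} to consecutive terms of the sequence $x_{k_i}(T-2im)$, $0\le i\le j$. The entropy differences telescope, so the triangle and Cauchy--Schwarz inequalities give
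\begin{align*}
d\big(x_n(T),x_k(T-2jm)\big)^2&\le9j\big(H_k(T-2jm)-H_n(T)+2j\zeta\big)\\
&\le9K\big(M(t)-H_n(T)+2K\zeta\big).
\end{align*}
Use the last expression as $\Delta$ in \eqref{eq:jury2}, and then apply Lemma \ref{lem:basic}(a). This yields
\[
H_n(T)\le A\big(M(t)-H_n(T)+2K\zeta\big)+12Le^{-L}/\delta .
\]
Here $2AK\zeta\le M(t)/2+2Q\eta$. Put $B=2Q\eta+12Le^{-L}/\delta$. Collecting the terms in $H_n(T)$ and taking the supremum over $n$, we get $(1+A)M(T)\le(A+\frac12)M(t)+B$, that is,
\[
M(t+2Km)-2B\le\Big(1-\frac1{2(1+A)}\Big)\big(M(t)-2B\big).
\]
Iterate this $\lceil2(1+A)L\rceil\le3AL$ times, starting from $t=0$. This takes at most $6QLm$ rounds and gives $M\le2B+e^{-L}$, which implies the claim. \qed

\begin{Theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let the agents follow \eqref{eq:model}, let $\cA$ have reach $N$, and suppose that
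\begin{equation}\label{eq:tau}
\tau=\min\{t,\,e^{\delta^2N/8}\}\ge3 .
\end{equation}
Then every $n\in\cA$ satisfies
\[
\Pp(a_n(t)\ne\theta)\le\frac C{\delta^{12}}\,\frac{\log^8\tau}\tau .
\]
In particular this holds for every agent of every strongly connected network of $N$ agents.
\end{Theorem}
\pf Take $L=\log\tau$, and $Q$ as in Lemma \ref{lem:contract}. If $\tau<6QL$, the bound exceeds $1$ for a suitable $C$. Otherwise let $m=\lfloor\tau/(6QL)\rfloor\ge\tau/(12QL)$. Since $m+1\le\tau$, Lemma \ref{lem:record} gives \eqref{eq:transp} with $\eta=12QL^2/\tau$. As $t\ge6QLm$, Lemma \ref{lem:contract} yields
\[
\eps_n(t)\le\frac{48Q^2L^2}\tau+\frac{25L}{\delta\tau},
\]
and $Q^2L^2$ is a constant multiple of $L^8/\delta^{12}$. \qed

Some exponential floor is unavoidable, because $N$ noisy binary signals can all be wrong. In an infinite society it disappears.

\begin{Corollary}
Under \eqref{eq:model}, suppose that infinitely many agents can be reached from agent $n$. Then $x_n(t)\to\theta$ almost surely, and the expected number of her wrong actions in the first $t$ rounds is $O(\delta^{-12}\log^9t)$.
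\end{Corollary}
\pf By K\H{o}nig's lemma an infinite simple observation path starts at $n$. Its vertices form a set of reach $\infty$, so Theorem \ref{th:main} applies with $\tau=t$. The bounded martingale $x_n(t)$ therefore converges to $\theta$ in $L^1$, and hence almost surely. Summing the bound over the rounds gives the second claim. \qed

An infinite strongly connected society thus still herds, in the sense of \cite{ls} that all beliefs converge to the same extreme. The herd is now almost surely correct, even if everybody watches the same few celebrities and these start out wrong.

\section{Strategic and boundedly rational models}

\subsection{Forward-looking agents with random costs}

Rule \eqref{eq:model} maximizes the expected payoff $a_n(t)(\theta-c_n(t))$ of the current round, if $c_n(t)$ is read as a private cost that the agent sees before she acts. We now allow other cost laws, and agents who care about the future. Such agents may experiment, conceal what they know, or punish each other.

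The costs remain independent of each other, of the state and of the signals. Those of agent $n$ have a distribution function $F_n$ with finite mean and a density satisfying, for some $\kappa\ge1$,
\begin{equation}\label{eq:density}
F_n'\le\kappa\ \text{ on }\mathbb R,\qquad F_n'\ge1/\kappa\ \text{ on }[0,1].
\end{equation}
The noise that remains in the actions of an agent who is certain of the state is measured by
\[
\sigma=\sup_n\max\{F_n(0),\,1-F_n(1)\}.
\]
Uniform costs have $\sigma=0$. Logistic and Gaussian costs of any fixed positive variance satisfy \eqref{eq:density} and have $\sigma>0$. A constant cost $1/2$, which is excluded, would give the game of \cite{mst15}.

We add to $\cF_n(t)$ the past costs of agent $n$ and any independent private randomization that she uses. Her action is a function of this information and of $c_n(t)$, and payoffs are not observed. As before, $x_n(t)$ is her posterior. Fix $\beta\in(0,1)$. We call a strategy profile an {\it equilibrium} if each agent either is {\it myopic}, meaning that she plays $\ind\{c_n(t)<x_n(t)\}$, or maximizes
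\[
\E\sum_{t\ge0}\beta_n^t\,a_n(t)(\theta-c_n(t))
\]
against the strategies of the others, for some $0<\beta_n\le\beta$. This includes every Nash equilibrium of the discounted game. We do not study which equilibria exist.

Let $p_n(t)=\Pp(a_n(t)=1\mid\cF_n(t))$ and $\Gamma=\kappa^2/(1-\beta)^2$. An agent who has little left to learn cannot afford to stray far from myopic play.

\begin{Lemma}\label{lem:exper}
In every equilibrium, for all $n$ and $t$,
\[
\sum_{u\ge t}\E\big(p_n(u)-F_n(x_n(u))\big)^2\le\Gamma H_n(t).
\]
\end{Lemma}
\pf We drop the index $n$. Let $\phi(x)=\int(x-c)_+\,dF(c)$ and $U(u)=\E\phi(x(u))$. Since $0\le\phi''\le\kappa$ and $x(u)$ is a martingale closed by $\theta$, the function $U$ is non-decreasing and
\begin{equation}\label{eq:value}
U(\infty)-U(t)\le\E\phi(\theta)-U(t)\le\frac\kappa2\E(\theta-x(t))^2=\frac\kappa4\eps(t).
\end{equation}
The expected payoff in round $u$ is $U(u)-r(u)$, where
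\[
r(u)=\E\big[|x(u)-c(u)|\,\ind_{E_u}\big],\qquad E_u=\big\{a(u)\ne\ind\{c(u)<x(u)\}\big\}.
\]
Let $\mu=\Pp(E_u\mid\cF(u))$, so that $|p(u)-F(x(u))|\le\mu$. The cost is within distance $z$ of $x(u)$ with conditional probability at most $2\kappa z$. Therefore
\begin{equation}\label{eq:regret}
r(u)\ge\E\int_0^\infty(\mu-2\kappa z)_+\,dz\ge\frac1{4\kappa}\E\big(p(u)-F(x(u))\big)^2 .
\end{equation}

A myopic agent has $r(u)=0$. A discounting agent could follow her strategy before round $u$ and use the fixed threshold $x(u)$ from then on. She would earn $U(u)$ in each of these rounds, however the others reacted. This deviation is not profitable and $r\ge0$, so
\[
r(u)\le\sum_{j\ge0}\beta^j\big(U(u+j)-U(u)\big).
\]
Summing over $u\ge t$ and using \eqref{eq:value},
\begin{equation}\label{eq:sumr}
\sum_{u\ge t}r(u)\le\sum_{j\ge0}j\beta^j\,\big(U(\infty)-U(t)\big)\le\frac{\kappa\,\eps(t)}{4(1-\beta)^2}.
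\end{equation}
Combine this with \eqref{eq:regret} and $\eps(t)\le H(t)$. \qed

This leads to the following substitute for Lemma \ref{lem:record}, proved in the Appendix.

\begin{Lemma}\label{lem:decode}
In every equilibrium, for all $n$ and $t$, all integers $R,b\ge1$ and all $L\ge1$,
\[
G_n(t+R^2b)\le\Big(1+\frac{12\kappa^2L}R\Big)H_n(t)+2\kappa L\Big(\frac{4\Gamma R}b+\sqrt{\frac\sigma b}\Big)+2Le^{-L}.
\]
\end{Lemma}

\begin{Theorem}\label{th:eq}
Assume \eqref{eq:density}. Let $\cA$ have reach $N$, and let $\tau$ satisfy \eqref{eq:tau}. In every equilibrium, every $n\in\cA$ satisfies
\[
\eps_n(t)\le C\left(\frac{\log^{20}\tau}\tau+\sqrt{\frac\sigma\tau}\,\log^{10}\tau\right),
\]
where $C$ depends only on $\delta$, $\kappa$ and $\beta$. The same bound holds for the amount by which her expected payoff in round $t$ falls short of what she could earn if she knew $\theta$.
\end{Theorem}
\pf Take $L=\log\tau$, $Q$ as in Lemma \ref{lem:contract}, and
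\[
R=\lceil48\kappa^2LQ\rceil=O(L^4),\qquad b=\lfloor\tau/(6QLR^2)\rfloor .
\]
If $b=0$, then $\tau=O(L^{12})$ and the bound is trivial. Otherwise $1/b=O(L^{12}/\tau)$, and Lemma \ref{lem:decode} gives \eqref{eq:transp} with $m=R^2b$ and $\eta=O(L^{17}/\tau+L^7\sqrt{\sigma/\tau})$. Since $6QLm\le t$ and $Q=O(L^3)$, Lemma \ref{lem:contract} bounds $\eps_n(t)$ as claimed. The payoff shortfall is $\E\phi(\theta)-U(t)+r(t)$, which is $O(\eps_n(t))$ by \eqref{eq:value} and \eqref{eq:sumr}. \qed

\subsection{Averaging agents who remember their signal}

Exact Bayesian inference on networks can be computationally hard \cite{hjmr}, and one may doubt, with \cite{ls}, that people perform it. Much less is needed for a uniform rate.

Let $x_n(t)\in[0,1]$ now be arbitrary forecasts, determined by the signals and by the actions before round $t$. As in \cite{ls}, $a_n(t)$ is a fresh Bernoulli draw with mean $x_n(t)$. Put $V_n(t)=\E(\theta-x_n(t))^2$. We assume only that for all $n$ and $t$, every $\alpha\in[0,1]$ and every neighbor $k$ of $n$,
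\begin{align}
V_n(t+1)&\le\E\big(\theta-(1-\alpha)x_n(t)-\alpha a_k(t)\big)^2,\label{eq:R1}\\
V_n(t+1)&\le\E\big(\theta-x_n(t)-\alpha g_n\big)^2.\label{eq:R2}
\end{align}
The first benchmark is the update \eqref{eq:ls} with a single neighbor. The second is a step towards the agent's own signal.

Both conditions hold if $x_n(t+1)$ is the posterior given only $s_n$, $x_n(t)$ and the latest actions of her neighbors. They also hold if she simply applies the benchmark update with the smallest mean square error and truncates the result to $[0,1]$. In that case she follows a deterministic schedule of neighbors and step sizes, which depends on the network, the prior and the signal laws, and she stores one number and one bit.

\begin{Theorem}\label{th:naive}
Assume \eqref{eq:R1} and \eqref{eq:R2}. Let $\cA$ have reach $N$, and let $\tau$ satisfy \eqref{eq:tau}. Then for an absolute constant $C$, every $n\in\cA$ satisfies
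\[
V_n(t)\le\frac C{\delta^5}\,\frac{\log^2\tau}{\tau^{1/4}} .
\]
\end{Theorem}
\pf Put $L=\log\tau$, $K=\lceil8L/\delta^2\rceil\le N$, $\alpha=2\sqrt{KL/\tau}$ and $m=\lceil L/\alpha\rceil$. We may assume $\alpha\le1/2$, since otherwise the bound is trivial.

Let $\gamma_n(u)$ be the positive part of $\E[(\theta-x_n(u))g_n]$. Using $\gamma_n(u)$ as the step size in \eqref{eq:R2} gives
\begin{equation}\label{eq:gamma}
\gamma_n(u)^2\le V_n(u)-V_n(u+1).
\end{equation}
In particular $V_n$ is non-increasing. Let $D_{nk}(u)=\E(x_n(u)-x_k(u))^2$. If $n$ observes $k$, expanding \eqref{eq:R1} gives
\begin{equation}\label{eq:step}
V_n(u+1)\le(1-\alpha)V_n(u)+\alpha V_k(u)-\alpha(1-\alpha)D_{nk}(u)+\alpha^2/4 .
\end{equation}
Iterating, and using $(1-\alpha)^m\le1/\tau\le\alpha$, we obtain $V_n(u+m)\le V_k(u)+2\alpha$.

Let $M(u)=\sup_{n\in\cA}V_n(u)$. Fix a time $t_0$ and an agent $n\in\cA$, and put $T=t_0+Km$. Choose a tree of observation links in $\cA$ with root $n$ and $K$ vertices. By the last inequality, each vertex $k$ has $V_k(t_0+m)\ge V_n(T)-2K\alpha$. Hence the values $V_k(u)$, for $k$ in the tree and $t_0\le u\le t_0+m$, all lie in one interval of length
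\[
\Delta=M(t_0)-V_n(T)+2K\alpha .
\]
Now average over $t_0\le u<t_0+m$. By \eqref{eq:gamma}, the average of $\gamma_k(u)$ is at most $\sqrt\Delta$. By \eqref{eq:step}, on each link $(k,k')$ of the tree the average of $D_{kk'}(u)$ is at most
\[
\frac2{m\alpha}\Big(\Delta+m\alpha\Delta+\frac{m\alpha^2}4\Big)\le5\Delta .
\]
So the average of $\E|x_k(u)-x_n(u)|$ is at most $(K-1)\sqrt{5\Delta}$. Apply \eqref{eq:jury} at each time $u$ and average. Since $V_n(T)\le\E|\theta-x_n(u)|$, we get
\[
V_n(T)\le\frac{4K}\delta\sqrt{5\big(M(t_0)-V_n(T)+2K\alpha\big)}+\frac5{\delta\tau}.
\]
By continuity we may replace $V_n(T)$ by $M(T)$ on both sides.

Among the first $\lceil1/\alpha\rceil$ consecutive intervals of length $Km$, there is one on which $M$ drops by at most $\alpha$. It ends no later than $4KL/\alpha^2=\tau\le t$. Hence
\[
M(t)\le\frac{4K}\delta\sqrt{15K\alpha}+\frac5{\delta\tau},
\]
and substituting the values of $K$ and $\alpha$ proves the theorem. \qed

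\section{Networks that learn slowly}

We now show that the powers of $t$ in Theorems \ref{th:main} and \ref{th:eq} cannot be improved. The example is a royal family whose first actions mislead everybody. Confident agents reveal little, a mechanism familiar from Vives \cite{vives}, and so the mistake takes a long time to undo.

\begin{Theorem}\label{th:lower}
Let the prior be uniform, and let the signals be binary and equal to $\theta$ with probability $(1+\delta)/2<1$. Let all agents be myopic, with a common cost law $F$ satisfying \eqref{eq:density}. There are $c,C>0$, depending only on $\delta$ and $F$, such that for every $t\ge2$ and every integer $N\ge C\log t$, some strongly connected network of $N$ agents has
\[
\eps_n(t)\ge\frac c{N^4}\max\left\{\frac1t,\sqrt{\frac\sigma t}\right\}\qquad\text{for all }n .
\]
\end{Theorem}
\pf Constants in this proof depend only on $\delta$ and $F$. Exchanging the labels $0$ and $1$ if necessary, we assume $\sigma=F(0)$. Note that $\sigma<1$ by \eqref{eq:density}. A myopic agent's past costs affect the process only through her own actions, so her belief is a function of her signal and of the actions she has seen. Since $0<F<1$ on $(0,1)$, every finite history has positive probability given any state and signals.

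Let agent $n$ observe agent $n+1$ modulo $N$, and let everybody observe the royal agents $1,\ldots,\ell$, where $\ell$ is chosen below.

{\it The first round.} Given $\theta$, the actions of round $0$ are independent with mean $q_\theta$, where $0<q_0<q_1<1$. Let $\Omega$ be the set of patterns of royal actions in round $0$ with exactly $\lfloor(\ell+1)q_0\rfloor$ ones. This is a mode of the binomial law in state $0$, so $\Pp_0(\Omega)\ge1/(\ell+1)$. All $\omega\in\Omega$ have the same likelihood ratio $\rho=\Pp_1(\omega)/\Pp_0(\omega)$, and
\[
\log\rho=-\ell\,\KL(q_0\|q_1)+O(1),
\]
where $\KL$ is the relative entropy of two Bernoulli laws.

Fix $\omega\in\Omega$, and call $v=(s_n,a_n(0),a_{n+1}(0))$ the type of agent $n$. At most $8$ types are compatible with $\omega$. A type involves only two agents, so each compatible one has $\Pp_0(v\mid\omega)\ge1/C_0$ for a constant $C_0$. The odds $x_n(1)/(1-x_n(1))$ are therefore at most $C_0\rho$. For a small constant $c_1\le1/2$, let
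\[
z=\frac{c_1}{N^2}\max\left\{\frac1t,\sqrt{\frac\sigma t}\right\},
\]
and take the least $\ell$ for which $C_0\rho\le z/(64N)$. Then $\rho$ is at least a constant times $z/N$. Also $\ell=O(\log(Nt))$, so $\ell\le N$ if $C$ is large enough.

{\it The later rounds.} For each agent $n$ and each compatible type $v$, the odds that she would hold at time $u\ge1$ if her type were $v$ are a function of the actions in rounds $1,\ldots,u-1$. Let $T_{n,v}$ be the first $u$ at which this function exceeds $z$, and let $T=\min_{n,v}T_{n,v}$. In state $0$ an agent's odds form a nonnegative martingale, so the maximal inequality gives
\begin{equation}\label{eq:ville}
\Pp_0(T_{n,v}\le t\mid\omega,\ n\text{ has type }v)\le\frac{C_0\rho}z\le\frac1{64N}.
\end{equation}

Call the actions in rounds $1,\ldots,\min\{T,t\}-1$ the stopped history. Let $\Pp_*$ be the law under which all actions from round $1$ on are independent with mean $\sigma$. Condition on any state, signals and round-$0$ actions compatible with $\omega$. In a round $1\le u<T$ all beliefs are at most $z$, so given the past the actions are independent with means in $[\sigma,\sigma+\kappa z]$. By coupling, the law of the stopped history is within total variation distance $Nt\kappa z$ of its law under $\Pp_*$. If $\sigma>0$, the distance is also at most
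\[
\kappa z\sqrt{\frac{Nt}{2\sigma(1-\sigma)}},
\]
by Pinsker's inequality, the chain rule and $\KL(p\|\sigma)\le(p-\sigma)^2/(\sigma(1-\sigma))$. For small $c_1$, one of these two bounds is at most $1/(64N)$. By averaging, that estimate also holds for the conditional law in \eqref{eq:ville} and for $\Pp_1(\cdot\mid\omega)$.

The events $\{T=T_{n,v}\le t\}$ are determined by the stopped history. Hence
\[
\Pp_*(T\le t)\le\sum_{n,v}\Pp_*(T=T_{n,v}\le t)\le8N\cdot\frac2{64N}=\frac14,
\]
and so $\Pp_1(T>t\mid\omega)\ge1/2$. When $T>t$, all beliefs at time $t$ are at most $1/2$. Summing over $\omega\in\Omega$ gives
\[
\eps_n(t)\ge\frac18\Pp_1(\Omega)\ge\frac\rho{8(\ell+1)},
\]
which is at least a constant times $z/N^2$. \qed

\begin{Corollary}
In the setting of Theorem \ref{th:lower}, the supremum of $\eps_n(t)$ over all agents of all strongly connected networks with at least $8\delta^{-2}\log t$ agents is $t^{-1+o(1)}$ if $\sigma=0$, and $t^{-1/2+o(1)}$ if $\sigma>0$.
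\end{Corollary}
\pf For these networks $\tau=t$, so Theorem \ref{th:eq} gives the upper bound. For the lower bound, take $N$ to be a large constant multiple of $\log t$, rounded up, in Theorem \ref{th:lower}. \qed

The same network shows that the lower bound in \eqref{eq:density} cannot simply be dropped. Suppose that the actions of round $0$ are informative but $F$ vanishes on a neighborhood of $0$. For a large enough fixed $\ell$, a pattern in $\Omega$ makes it common knowledge that everybody will play $0$. Nothing more is learned, and the error stays above a constant independent of $N$ and $t$.

\section{Conclusions}

With conditionally independent signals whose informativeness is bounded below, the random actions of \cite{ls} carry enough information for every large strongly connected society to learn. Bayesian agents extract it with an error of order $1/t$, up to logarithms and an exponentially small floor. Under the cost conditions \eqref{eq:density}, strategic behavior cannot prevent learning at a uniform polynomial rate. Averaging agents also learn, at a slower guaranteed rate, if they choose their weights well and keep consulting their own signal. The wrong herds of \eqref{eq:ls} are thus a property of that update rule.

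We have not optimized the powers of the logarithm, and we do not claim that the exponent $1/4$ in Theorem \ref{th:naive} is sharp. The networks that make Theorems \ref{th:main} and \ref{th:eq} tight depend on $t$ and have size of order $\log t$. The exact worst-case exponents on infinite networks remain open.

\section{Appendix}

\subsection*{Proof of Lemma \ref{lem:basic}}

(a) We have $\E[|\theta-x|\mid\cF]=2x(1-x)\ge\min\{x,1-x\}$. The inequality $-\log u\ge1-u$ gives $h(x)\ge2x(1-x)$. The entropy $h(x)$ is at most the expected logarithmic loss of the forecast that gives probability $e^{-L}$ to the less likely state. Hence
\[
h(x)\le L\min\{x,1-x\}-\log(1-e^{-L})\le2Lx(1-x)+2e^{-L}.
\]

(b) Since $\E[x\mid y]=y$, we have $\E h(y)-\E h(x)=\E\,\KL(x\|y)$. Put $\lambda=\sqrt{xy}+\sqrt{(1-x)(1-y)}$. Jensen's inequality gives $\KL(x\|y)\ge-2\log\lambda\ge2-2\lambda$, and $\E(2-2\lambda)=d(x,y)^2$.

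(c) Let $u=|\theta-x|$, $v=|\theta-y|$ and $w=|\sqrt u-\sqrt v|$. Then $\E w^2\le d(x,y)^2$ and $|x-y|=|u-v|\le2w\sqrt u+w^2$. Apply the Cauchy--Schwarz inequality. \qed

\subsection*{Proof of Lemma \ref{lem:decode}}

We drop the index $n$ and write $H=H(t)$. Split the $R^2b$ rounds starting at $t$ into $R^2$ blocks of length $b$. One of them, say $t_0\le u<t_0+b$, has $H(t_0)-H(t_0+b)\le H/R^2$. Put $x=x(t_0+b)$. By Lemma \ref{lem:basic}, for every $u$ in this block,
\begin{equation}\label{eq:still}
\E|x(u)-x|\le\frac{2H}R+\frac H{R^2}\le\frac{3H}R .
\end{equation}
Let $\bar a$ and $\bar p$ be the averages of $a(u)$ and $p(u)$ over the block. By Lemma \ref{lem:exper} and the Cauchy--Schwarz inequality, the average of $\E|p(u)-F(x(u))|$ over the block is at most
\[
\xi=\sqrt{\frac{\Gamma H}b}\le\frac HR+\frac{\Gamma R}b .
\]
With \eqref{eq:still} this gives $\E|\bar p-F(x)|\le\xi+3\kappa H/R$.

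The variables $a(u)-p(u)$ are martingale differences, with conditional variances
\[
p(u)(1-p(u))\le\sigma+\kappa\min\{x(u),1-x(u)\}+|p(u)-F(x(u))| .
\]
Since $\kappa\le\Gamma$, it follows that
\[
\E|\bar a-\bar p|\le\sqrt{\frac{\sigma+\kappa H+\xi}b}\le\sqrt{\frac\sigma b}+2\xi+\frac1b .
\]
Adding the two estimates,
\begin{equation}\label{eq:freq}
\E|\bar a-F(x)|\le\frac{6\kappa H}R+\frac{4\Gamma R}b+\sqrt{\frac\sigma b}.
\end{equation}

Truncate $\bar a$ to the interval $[F(e^{-L}),F(1-e^{-L})]$ and apply $F^{-1}$. By \eqref{eq:density}, the result $\hat x\in[e^{-L},1-e^{-L}]$ satisfies
\begin{equation}\label{eq:hat}
|\hat x-x|\le\kappa|\bar a-F(x)|+e^{-L}.
\end{equation}
Moreover $\KL(x\|\hat x)\le2L|x-\hat x|$. Indeed, if $x\ge\hat x$ then
\[
\KL(x\|\hat x)\le(x-\hat x)\log\frac x{\hat x}+\hat x\log\frac x{\hat x}\le(L+1)(x-\hat x),
\]
and the other case is symmetric. The forecast $\hat x$ is a function of the agent's actions before round $t_0+b$. It is thus available to the outsider at time $t+R^2b$, and it is $\cF(t_0+b)$-measurable. Consequently
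\begin{align*}
G(t+R^2b)&\le\E\big[-\theta\log\hat x-(1-\theta)\log(1-\hat x)\big]\\
&=H(t_0+b)+\E\,\KL(x\|\hat x)\le H+2L\,\E|x-\hat x| .
\end{align*}
Substituting \eqref{eq:hat} and \eqref{eq:freq} proves the lemma. \qed

\end{document}
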